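# Large deviations of the kernel density estimator in $L^1(\mathbb R^d)$ for Markov chains with transition densities: all vanishing bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n^*$ be the kernel estimator of the invariant density $f$ of a Markov chain in $\mathbb R^d$. We assume that the chain has transition densities and that its occupation measure satisfies the large deviation principle in the $\tau$-topology with a good rate function. The second assumption holds under the uniform ergodicity condition of Deuschel and Stroock. For every integrable kernel of integral one and every bandwidth with $h_n\to0$ and $nh_n^d\to c\in[0,\infty]$, we prove the full large deviation principle for $\|f_n^*-f\|_1$ and find the exact exponent of its upper tail at every level. For $0<c<\infty$, the rate function combines the entropy of the chain with the free energy of a spatial point process. For uniformly ergodic chains with transition densities and nonnegative kernels, the exponent of Lei and Wu is attained at a given level in $(0,2)$ if and only if $nh_n^d\to\infty$. An example shows that the large deviation principle can fail without transition densities.

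*Keywords:* Large deviations; Kernel density estimator; Critical bandwidth; Donsker–Varadhan entropy; Poisson process

## 1. Introduction

Consider a Markov chain $(X_n)_{n\ge0}$ on a Borel set $E\subset\mathbb R^d$, with transition kernel $P$ and an invariant probability measure $\mu(dx)=f(x)\,dx$. To estimate $f$, choose a real Borel function $K$ with

$$\kappa:=\int|K|\,dx<\infty,\qquad \int K\,dx=1, \tag{1.1}$$

and write $K_h=h^{-d}K(\cdot/h)$. With $L_n=\frac1n\sum_{i<n}\delta_{X_i}$, the kernel estimator and its error are

$$f_n^*=K_{h_n}*L_n,\qquad D_n^*=\|f_n^*-f\|_1. \tag{1.2}$$

The usual requirement on the bandwidth is

$$h_n\to0,\qquad nh_n^d\to\infty. \tag{1.3}$$

We replace it by

$$h_n\to0,\qquad nh_n^d\to c\in[0,\infty], \tag{1.4}$$

which every vanishing sequence satisfies along a subsequence.

For i.i.d. samples and $K\ge0$, Devroye [4] showed that (1.3) is necessary and sufficient for consistency in $L^1$. Under (1.3), Louani [16] proved the large deviation principle (LDP) for $D_n^*$, and Lei, Wu and Xie [15] proved a local version for $f_n^*$ itself. Beirlant et al. [1] treated partitions with $o(n)$ cells. Gaussian and moderate fluctuations are studied in [10] and [8].

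For Markov chains, the closest earlier result is due to Lei and Wu [14]. It involves the Donsker–Varadhan entropy [6]

$$J(\nu)=\sup\Big\{\int\log\frac{u}{Pu}\,d\nu:\ u\ge1\text{ bounded and Borel}\Big\} \tag{1.5}$$

and the following hypothesis.

**H1** (*Uniform ergodicity*). For some integers $1\le l\le N$ and some $M\ge1$, one has $P^l(x,\cdot)\le\frac MN\sum_{j=1}^NP^j(y,\cdot)$ for all $x,y\in E$.

Put $I(\delta)=\inf\{J(g\,dx):g\text{ a probability density on }E,\ \|g-f\|_1>\delta\}$. Theorem 2.3(a) of [14] states that, under H1, (1.3) and $K\ge0$,

$$-I(\delta)\le\liminf_{n}\frac1n\log\inf_x\mathbb P_x(D_n^*>\delta)\le\limsup_{n}\frac1n\log\sup_x\mathbb P_x(D_n^*>\delta)\le-I(\delta-) \tag{1.6}$$

for all $\delta>0$. Lei [13] obtained corresponding results for a class of reversible chains, again under (1.3).

The proof of (1.6) cuts space into cells of size of order $h_n$ and sums over the sign patterns on these cells. Condition (1.3) makes the number of patterns $e^{o(n)}$. When $c<\infty$ this bound is lost, and the arrangement of the sample at scale $h_n$ contributes to the rate. As far as we know, the LDP for $D_n^*$ with $0<c<\infty$ has not been obtained before, even for i.i.d. samples from a general density. We prove it, together with the cases $c=0$ and $c=\infty$, under two hypotheses.

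**H2** (*Transition densities*). $P(x,dy)=p(x,y)\,dy$ for every $x\in E$.

**H3** (*Large deviations of $L_n$*). For a given sequence $(\beta_n)$ of initial laws, $\mathbb P_{\beta_n}(L_n\in\cdot)$ satisfies the LDP in the $\tau$-topology, with a rate function $J$ whose level sets are $\tau$-compact.

The $\tau$-topology is generated by the maps $\nu\mapsto\nu(V)$ with $V$ bounded and Borel. By Deuschel and Stroock [3, Theorem 4.1.14], H1 implies H3 for every sequence $(\beta_n)$, with $J$ given by (1.5). Under H1 our limits are therefore uniform in the starting point. Other sufficient conditions for H3 are given in [20].

Hypothesis H2 is not assumed in [14], so our results do not contain (1.6) for singular transition kernels. It follows from H1 when $l=1$, and we show that it cannot be omitted once (1.3) is replaced by (1.4).

The proof has two parts. The first is a thermodynamic limit for uniform samples, valid for all $c\in[0,\infty]$. It uses near additivity as in Seppäläinen and Yukich [19], and Poissonization as in [10]. Related LDPs for Poisson and binomial processes of fixed intensity are in [9,11,18]. The second part is a coupling which shows that, at the exponential scale, the points of the chain may be resampled independently inside small cubes.

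Section 2 states the results and Section 3 contains the lemmas. The four theorems are proved in Sections 4–7.

## 2. Main results

We write $\mathbb P$ for $\mathbb P_{\beta_n}$, $|B|$ for Lebesgue measure, and $\mathscr P(E)$ for the probability densities that vanish outside $E$. Under H2, $L_n(A)\le1/n$ a.s. for every Lebesgue-null set $A$. The lower bound in H3 then forces $J(\nu)=\infty$ unless $\nu$ has a density. We put $J(g)=J(g\,dx)$ for $g\in\mathscr P(E)$, and $J(g)=\infty$ for all other $g\in L^1$.

The rate function is built from a model with constant density. Let $Q_R=[0,R)^d$, $\lambda>0$ and $v=\lambda R^d$. For $a\ge0$ and $b\in\mathbb R$, let $\xi$ be the point measure formed by $\lfloor av\rfloor$ independent uniform points of $Q_R$, and set

$$Y=Y_{\lambda,R}(a,b)=\frac1v\,\big\|K*\xi-\lambda b1_{Q_R}\big\|_1 .$$

Call a sequence of pairs $(\lambda,R)$ *$c$-admissible* if $\lambda\to c$, $R\to\infty$ and $v\to\infty$. Lemma 3.3 shows that the free energy

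$$\gamma_c(a,b;t)=\lim\frac1v\log\mathbb E\,e^{tvY},\qquad t\in\mathbb R, \tag{2.1}$$

exists and is the same along all $c$-admissible sequences. For $g,w\in L^1$ with $g\ge0$, define

$$\Gamma_c(g,w;t)=\int\gamma_c(g(x),w(x);t)\,dx,\qquad \Gamma_c^*(g,w;r)=\sup_{t\in\mathbb R}\{tr-\Gamma_c(g,w;t)\}.$$

**Theorem 2.1.** *Assume H2, H3 and (1.4). For every $w\in L^1(\mathbb R^d)$, the distance $\|f_n^*-w\|_1$ satisfies the LDP on $\mathbb R$ with speed $n$ and good rate function*

$$\mathcal I_{c,w}(r)=\lim_{\varepsilon\to0}\ \inf\big\{J(g)+\Gamma_c^*(g,w;s):\ g\in\mathscr P(E),\ |s-r|<\varepsilon\big\}. \tag{2.2}$$

The term $J(g)$ is the cost of giving the sample the macroscopic density $g$. The term $\Gamma_c^*$ is the further cost of arranging it at scale $h_n$. The choice $w=f$ gives the LDP for $D_n^*$, including deviations below its typical value.

For the upper tail there is an exact limit at every level. Since $D_n^*\le1+\kappa$, only $\delta<1+\kappa$ matters. Put

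$$I_c(\delta)=\inf_{g\in\mathscr P(E)}\Big\{J(g)+\sup_{t\ge0}\big[t\delta-\Gamma_c(g,f;t)\big]\Big\}. \tag{2.3}$$

**Theorem 2.2.** *Assume H2 and H3. The function $(c,\delta)\mapsto I_c(\delta)$ is finite and continuous on $[0,\infty]\times(0,1+\kappa)$. For every sequence $h_n\to0$ and every $\delta\in(0,1+\kappa)$,*

$$\lim_{n\to\infty}\Big[\frac1n\log\mathbb P(D_n^*>\delta)+I_{nh_n^d}(\delta)\Big]=0. \tag{2.4}$$

*In particular, $\frac1n\log\mathbb P(D_n^*>\delta)\to-I_c(\delta)$ under (1.4).*

We next compare these rates with those of [14]. For $0<c<\infty$, let $\eta$ be a Poisson process of intensity $ca$ on $\mathbb R^d$, and put

$$e_c(a,b)=\mathbb E\Big|\frac1c\sum_{z\in\eta}K(z)-b\Big|.$$

Set also $e_0(a,b)=\kappa a+|b|$, $e_\infty(a,b)=|a-b|$, and $r_c(g,w)=\int e_c(g(x),w(x))\,dx$.

**Theorem 2.3.** *Assume H1 and H2.*

(a) *The only zero of $\mathcal I_{c,f}$ is $r_c(f,f)$. It is positive if and only if $c<\infty$.*

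(b) *Let $0<\delta<2$. Then $I_c(\delta)<I(\delta)$ for every $c<\infty$, while $I_\infty(\delta)=I(\delta)$ if $K\ge0$. Hence, for $K\ge0$ and $h_n\to0$,*

$$\frac1n\log\mathbb P(D_n^*>\delta)\to-I(\delta)\quad\Longleftrightarrow\quad nh_n^d\to\infty .$$

(c) *Under (1.4), the identities*

$$\lim_{\delta\to0}\liminf_n\frac1n\log\mathbb P(\|f_n^*-w\|_1<\delta)=\lim_{\delta\to0}\limsup_n\frac1n\log\mathbb P(\|f_n^*-w\|_1<\delta)=-J(w) \tag{2.5}$$

*hold for all $w\in L^1$ if and only if $c=\infty$.*

For $K\ge0$ and $c=\infty$, (2.5) is Theorem 2.2 of [14]. Part (b) is a large deviation counterpart of Devroye's converse: the exponent at one level already determines whether (1.3) holds.

**Theorem 2.4.** *Let $d=1$, $K=1_{[0,1]}$ and $h_n=200/n$. There are a chain satisfying H1, with an invariant density, and an initial law for which $D_n^*$ satisfies no LDP with speed $n$.*

**Remark 2.1.** For $c=0$ one has $\gamma_0(a,b;t)=t(\kappa a+|b|)$ by Lemma 3.3. For $c=\infty$ and $a>0$, apply Sanov's theorem at fixed $R$ and then take a diagonal sequence in (2.1). This gives

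$$\gamma_\infty(a,b;t)=\lim_{R\to\infty}\ \sup_{\varrho}\ R^{-d}\Big\{t\|K*\varrho-b1_{Q_R}\|_1-\int\varrho\log\frac\varrho a\,dx\Big\},$$

where $\varrho\ge0$ is supported in $Q_R$ and has integral $aR^d$.

**Remark 2.2.** We have no closed form for $\gamma_c$ in general, but the classical computation for one-dimensional nearest-neighbour gases gives one for the naive kernel. Let $d=1$, $K=1_{[0,1]}$, $0<c<\infty$, $a>0$ and $0\le cb\le1$. With $\theta=2cbt$ and $\varphi(s)=e^{\theta(s-1)^+}1_{s>0}$,

$$\gamma_c(a,b;t)=t(a-b)+a\log\frac{ca}{e}+\min_{p>\theta}\Big\{\frac pc+a\log Z(p)\Big\},\qquad Z(p)=\int\varphi(s)e^{-ps}ds=\frac{1-e^{-p}}p+\frac{e^{-p}}{p-\theta}.$$

To see this, take $\lambda=c$ and $j=\lfloor av\rfloor$, and let $s_0,\dots,s_j$ be the spacings of $\xi$ in $[0,R]$. Since $K*\xi$ is integer valued, $vY=j-vb+2cb\sum_i(s_i-1)^++O(1)$. Moreover $\mathbb E\prod_i\varphi(s_i)=j!\,R^{-j}\varphi^{*(j+1)}(R)$. At the minimizing $p$, the bounded probability density $\varphi(s)e^{-ps}/Z(p)$ has mean $1/(ca)$. The local central limit theorem gives $\varphi^{*(j+1)}(R)=Z(p)^je^{pR+o(R)}$, and Stirling's formula concludes. Thus $\Gamma_c(g,f;t)$ is explicit whenever $c\|f\|_\infty\le1$.

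## 3. Several lemmas

We use the standard theorems of large deviation theory as stated in [2]. By dominated convergence,

$$\omega(R):=\frac2{R^d}\int_{Q_R}\int_{Q_R^c}|K(y-z)|\,dy\,dz\to0\qquad(R\to\infty).$$

**Lemma 3.1.** *Let $B_1,\dots,B_m$ be disjoint Borel sets and let $H\in L^1$. Let $\xi_j$ be a finite point measure on $B_j$, let $u_j\in L^1$ vanish outside $B_j$, and put $F_j=H*\xi_j-u_j$. Then*

$$0\le\sum_j\|F_j\|_1-\Big\|\sum_jF_j\Big\|_1\le\sum_j\sum_{z\in\xi_j}2\int_{B_j^c}|H(y-z)|\,dy .$$

**Proof.** The functions $F_j1_{B_j}$ have disjoint supports. Hence

$$\sum_j\|F_j\|_1=\Big\|\sum_jF_j1_{B_j}\Big\|_1+\sum_j\|F_j1_{B_j^c}\|_1\le\Big\|\sum_jF_j\Big\|_1+2\sum_j\|F_j1_{B_j^c}\|_1,$$

and $F_j=H*\xi_j$ outside $B_j$. □

**Lemma 3.2.** *Let $\eta$ be a Poisson process of intensity $\alpha$ on a bounded Borel set $B$. Let $F$ and $G$ be functions of $\eta$, each changing by at most $C$ when a point is added. Write $\mathbb E_F$ for expectation under the law with density proportional to $e^F$. For every Borel function $\ell\ge0$,*

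$$\mathbb E_F\,\eta(\ell)\le e^C\alpha\int_B\ell,\qquad \mathbb E_F\,\eta(B)^2\le e^C\alpha|B|+(e^C\alpha|B|)^2 .$$

*If $|F-G|\le\eta(\ell)+\beta$ for a constant $\beta$, then $|\log\mathbb Ee^F-\log\mathbb Ee^G|\le e^C\alpha\int_B\ell+\beta$.*

**Proof.** The Mecke formula [12, Chapter 4] gives $\mathbb E[e^{F}\eta(\ell)]=\alpha\int_B\ell(z)\,\mathbb Ee^{F(\eta+\delta_z)}dz$, and the first bound follows. Its two-point version bounds $\mathbb E_F[\eta(B)(\eta(B)-1)]$ in the same way. Finally, Jensen's inequality gives $\log\mathbb Ee^F-\log\mathbb Ee^G\le\mathbb E_F(F-G)$, and $F$ and $G$ can be exchanged. □

The next lemma does not need differentiability of the free energy.

**Lemma 3.3.** *Fix $c\in[0,\infty]$, $a\ge0$ and $b\in\mathbb R$. The limit (2.1) exists and does not depend on the $c$-admissible sequence. Along such a sequence, $Y$ satisfies the LDP with speed $v$ and rate function $y\mapsto\sup_t\{ty-\gamma_c(a,b;t)\}$. Moreover $\gamma_0(a,b;t)=t(\kappa a+|b|)$.*

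**Proof.** If $a=0$ then $Y=|b|$, so assume $a>0$. Let $\eta$ be a Poisson process of intensity $a\lambda$ on $\mathbb R^d$. For bounded Borel $B$ and $\theta=(s,t)\in\mathbb R^2$, put

$$S_B=\big(\eta(B),\ \|K*(\eta|_B)-\lambda b1_B\|_1\big),\qquad \psi_{\lambda,R}(\theta)=\frac1v\log\mathbb E\,e^{\langle\theta,S_{Q_R}\rangle}.$$

Below, $C$ depends only on $K,d,a,b$ and a bound for $|\theta|$, and never on $\lambda$. Adding a point changes $S_B$ by at most $2\kappa$, and $|S_B|\le2\kappa\eta(B)+\lambda|b||B|$. In particular $|\psi_{\lambda,R}|\le C$.

*Step 1 (Blocks).* For $\rho\le R$, split $Q_R$ into $m=\lfloor R/\rho\rfloor^d$ translates $B_1,\dots,B_m$ of $Q_\rho$ and a remainder $B_0$ with $|B_0|\le d\rho R^{d-1}$. Let $\tilde S=\sum_{j\ge1}S_{B_j}$. Define $\ell(z)=2\int_{B_j^c}|K(y-z)|\,dy$ on $B_j$ for $j\ge1$, $\ell=2\kappa$ on $B_0$, and $\ell=0$ outside $Q_R$. By Lemma 3.1,

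$$|S_{Q_R}-\tilde S|\le\eta(\ell)+\lambda|b||B_0|,\qquad 0\le\ell\le2\kappa,\qquad \lambda\int\ell\le v\Big(\omega(\rho)+\frac{2\kappa d\rho}R\Big). \tag{3.1}$$

By independence, $\tilde\psi(\theta):=v^{-1}\log\mathbb Ee^{\langle\theta,\tilde S\rangle}=m(\rho/R)^d\psi_{\lambda,\rho}(\theta)$. Lemma 3.2 now gives

$$|\psi_{\lambda,R}-\tilde\psi|+|\tilde\psi-\psi_{\lambda,\rho}|\le C\big(\omega(\rho)+\rho/R\big). \tag{3.2}$$

*Step 2 (Convergence of $\psi_{\lambda,R}$).* Fix $\rho$ and put $u=\lambda\rho^d$. Let $Z_1,Z_2,\dots$ be independent and uniform on $Q_\rho$, and let $W_j=\|\sum_{i\le j}K(\cdot-Z_i)-\lambda b1_{Q_\rho}\|_1$. Then $W_0=u|b|$, $|W_j-W_{j'}|\le\kappa|j-j'|$, and

$$e^{u\psi_{\lambda,\rho}(s,t)}=e^{-au}\sum_{j\ge0}\frac{(aue^s)^j}{j!}\,\mathbb Ee^{tW_j}.$$

We claim that $\psi_{\lambda,\rho}$ has a limit $\psi_{c,\rho}$ as $\lambda\to c$.

- For $0<c<\infty$, this is dominated convergence.
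- For $c=0$, we have $W_1=\kappa+O(u)$, and the terms with $j\ge2$ contribute $O(u^2)$. So $\psi_{0,\rho}(s,t)=t|b|+a(e^{s+t\kappa}-1)$.
- For $c=\infty$, note that $z\mapsto K(\cdot-z)$ is continuous from the compact set $\bar Q_\rho$ to $L^1$. Hence $\nu\mapsto K*\nu$ is continuous from the probability measures on $\bar Q_\rho$, with the weak topology, to $L^1$. By Sanov's theorem and Varadhan's lemma, $u^{-1}\log\mathbb E\exp(tW_{\lfloor\alpha u\rfloor})$ converges for each $\alpha\ge0$. The Lipschitz bound on $W_j$ makes the convergence locally uniform in $\alpha$. It also makes the terms with $j>Au$ negligible for large $A$. Stirling's formula gives the claim.

Along a $c$-admissible sequence, (3.2) yields $\limsup|\psi_{\lambda,R}(\theta)-\psi_{c,\rho}(\theta)|\le C\omega(\rho)$ for every $\rho$. Therefore $\psi_{\lambda,R}$ converges to the finite convex function $\psi=\lim_{\rho\to\infty}\psi_{c,\rho}$, which does not depend on the sequence. By convexity, the convergence is locally uniform.

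*Step 3 (LDP for the Poisson model).* Take $\rho=\sqrt R$. By (3.2), $\tilde\psi\to\psi$ locally uniformly. By (3.1), for every $A>0$,

$$\mathbb Ee^{A\eta(\ell)}=\exp\Big(a\lambda\int(e^{A\ell}-1)\Big)=e^{o(v)}.$$

So $S_{Q_R}/v$ and $\tilde S/v$ are exponentially equivalent. We show that $\tilde S/v$ satisfies the LDP with the good rate function $\psi^*$, the Legendre transform of $\psi$. The upper bound is that of the Gärtner–Ellis theorem.

For the lower bound, fix $z$ with $\psi^*(z)<\infty$, and $\varepsilon>0$. The concave function

$$\theta\mapsto\langle\theta,z\rangle-\tilde\psi(\theta)-\varepsilon|\theta|$$

vanishes at $0$. It converges locally uniformly to a function bounded above by $\psi^*(z)-\varepsilon|\theta|$. It therefore eventually has a maximizer $\theta_v$, and these maximizers stay bounded. With $z_v=\nabla\tilde\psi(\theta_v)$, the first-order condition gives $|z-z_v|\le\varepsilon$ and $\langle\theta_v,z-z_v\rangle\ge0$.

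Tilt the law by $e^{\langle\theta_v,\tilde S\rangle}$. The blocks remain independent, and $\tilde S/v$ has mean $z_v$. By Lemma 3.2, each $S_{B_j}$ has second moment at most $C(u+u^2)$, where $u=\lambda\rho^d=o(v)$. Since $mu\le v$, the total variance of $\tilde S$ is at most $Cv(1+u)=o(v^2)$. Thus $\tilde S/v-z_v\to0$ in probability under the tilted law. Undoing the tilt,

$$\liminf\frac1v\log\mathbb P\big(|\tilde S/v-z|<2\varepsilon\big)\ge-\limsup\big[\langle\theta_v,z_v\rangle-\tilde\psi(\theta_v)\big]\ge-\psi^*(z).$$

*Step 4 (Fixed number of points).* Take an i.i.d. uniform sequence in $Q_R$ and an independent Poisson variable $\mathsf N$ of mean $av$. Form $\xi$ from the first $\lfloor av\rfloor$ points and $\eta|_{Q_R}$ from the first $\mathsf N$. Writing $S_{Q_R}=(\mathsf N,W)$, we have

$$|W/v-Y|\le\kappa\big(|\mathsf N/v-a|+1/v\big).$$

Also $Y$ is independent of $\mathsf N$, and $\mathsf N/v\to a$ in probability. Put $\pi(\varepsilon)=\mathbb P(|\mathsf N/v-a|<\varepsilon,\ |W/v-y|<\varepsilon)$ and $\varepsilon'=(1+2\kappa)\varepsilon$. Then eventually

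$$\pi(\varepsilon)\le\mathbb P(|Y-y|<\varepsilon'),\qquad \tfrac12\,\mathbb P(|Y-y|<\varepsilon)\le\pi(\varepsilon').$$

Since $0\le Y\le\kappa a+|b|$, Step 3 and these local estimates give the LDP for $Y$, with the convex rate function $y\mapsto\psi^*(a,y)$. Varadhan's lemma gives (2.1), and convex duality identifies the rate function as stated. For $c=0$, the formula in Step 2 shows that $\psi^*(a,y)=\infty$ unless $y=\kappa a+|b|$. □

**Lemma 3.4.** *The function $\gamma_c$ is convex in $t$ and vanishes when $a=b=0$. Moreover:*

(a) $|\gamma_c(a,b;t)-\gamma_c(a',b';t)|\le|t|\,(\kappa|a-a'|+|b-b'|)$;

(b) $0\le\gamma_c(a,b;t)-t\,e_c(a,b)\le\kappa^2at^2/2$;

(c) $\gamma_c(a,b;t)\le t|a-b|$ *for* $t\le0$;

(d) *for each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $K$ and $\varepsilon$, such that*

$$\gamma_c(a,b;t)\ge(1-\varepsilon)\,t\,(\kappa a+|b|)-C_\varepsilon a\qquad(t\ge0).$$

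**Proof.** The first assertions are immediate from (2.1). For (a), build both models from the same sequence of points. For (c), use $\int K=1$, which gives $Y\ge|a-b|-1/v$.

(b) The case $c=0$ is in Lemma 3.3. Moving one point changes $vY$ by at most $2\kappa$. As in [5], Jensen's inequality and the bounded difference inequality [17] give

$$0\le v^{-1}\log\mathbb Ee^{tvY}-t\,\mathbb EY\le\kappa^2at^2/2 .$$

It remains to find one admissible sequence along which $\mathbb EY\to e_c(a,b)$.

For $0<c<\infty$, take $\lambda=c$. Replacing $\xi$ by $\eta|_{Q_R}$ changes $\mathbb EY$ by $o(1)$. Replacing $\|K*(\eta|_{Q_R})-cb1_{Q_R}\|_1$ by $\int_{Q_R}|K*\eta-cb|$ changes its mean by at most $av\,\omega(R)$. By stationarity, the last integral has mean $v\,e_c(a,b)$.

For $c=\infty$, the law of large numbers gives $\mathbb EY\to R^{-d}\|aK*1_{Q_R}-b1_{Q_R}\|_1$ as $\lambda\to\infty$ with $R$ fixed. This tends to $|a-b|$ as $R\to\infty$, so a diagonal sequence will do.

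(d) Choose $r$ large, then $\sigma$ small and $s>\max(2r,\sigma)$ large, so that

$$2\int_{|y|_\infty>r}|K|+\sup_{u\in Q_\sigma}\|K(\cdot-u)-K\|_1\le\varepsilon\kappa,\qquad 2(2r/s)^d<\varepsilon .$$

Let $V(y)=\operatorname{sgn}K(y-z_0)$ if $|y-z_0|_\infty\le r$ for some $z_0\in s\mathbb Z^d$, and $V(y)=-\operatorname{sgn}b$ otherwise. Then $\int K(y-z)V(y)\,dy\ge(1-\varepsilon)\kappa$ for every $z\in s\mathbb Z^d+Q_\sigma$. For large $R$ we also have $-b\int_{Q_R}V\ge(1-\varepsilon)|b|R^d$.

All points of $\xi$ fall in $s\mathbb Z^d+Q_\sigma$ with probability at least $(\sigma/s)^{dav}$. On this event,

$$vY\ge\int V\,(K*\xi-\lambda b1_{Q_R})\ge(1-\varepsilon)\big(\kappa\lfloor av\rfloor+|b|v\big).$$

So (d) holds with $C_\varepsilon=d\log(s/\sigma)$. □

By (a) and (b), $|e_c(a,b)-e_c(a',b')|\le\kappa|a-a'|+|b-b'|$. Also, if $g\ge0$ and $\int g\le1$, then

$$\Gamma_c^*\big(g,w;r_c(g,w)\big)=0,\qquad \Gamma_c^*(g,w;r)\ge\frac{(r-r_c(g,w))^2}{2\kappa^2}. \tag{3.3}$$

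We turn to the chain. Let $C_k(x)$ be the half-open dyadic cube of side $2^{-k}$ containing $x$. Let $G_k=[-k,k)^d$, and let $\mathcal C_k$ be the finite family of these cubes contained in $G_k$. For a finite signed measure or an integrable function $\nu$, put

$$\pi_k\nu=\sum_{B\in\mathcal C_k}\frac{\nu(B)}{|B|}1_B .$$

Then $\pi_kw\to w$ in $L^1$ for every $w\in L^1$.

**Lemma 3.5** (*Resampling*). *Assume H2 and H3, and let $\varepsilon,L>0$. For every sufficiently large $k$, one can construct points $(\tilde X_i)$ on an enlarged probability space such that:*

(a) *given $C_k(X_0),\dots,C_k(X_{n-1})$, the points $\tilde X_0,\dots,\tilde X_{n-1}$ are independent and uniform on these cubes;*

(b) *the event $\Omega_n=\big\{\#\{i<n:\tilde X_i\ne X_i\text{ or }X_i\notin G_k\}\le\varepsilon n\big\}$ satisfies $\limsup_n\frac1n\log\mathbb P(\Omega_n^c)\le-L$.*

**Proof.** *Step 1.* Suppose that the Borel functions $0\le u_k\le1$ tend to $0$ pointwise on $E$, and let $\alpha>0$. The $\tau$-closed sets $\{\nu:\nu(\sup_{j\ge k}u_j)\ge\alpha\}$ decrease to the empty set. They eventually miss any given level set of $J$, by compactness. Hence

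$$\lim_{k\to\infty}\limsup_n\frac1n\log\mathbb P\big(L_n(u_k)\ge\alpha\big)=-\infty . \tag{3.4}$$

*Step 2 (One block).* Fix an integer $m\ge\max(2,4/\varepsilon)$. Starting from $x$, the block $(X_1,\dots,X_m)$ has the density

$$q_x(y)=p(x,y_1)\cdots p(y_{m-1},y_m)$$

on $\mathbb R^{dm}$, extended by zero outside $E^m$. Let $q_x^k$ be its average over dyadic cubes of side $2^{-k}$ in the first $m-1$ variables, with the last variable left alone. These averaging operators converge strongly to the identity in $L^1(\mathbb R^{dm})$. Therefore

$$u_k(x):=\tfrac12\|q_x-q_x^k\|_1\to0\qquad\text{for every }x\in E .$$

Given a block $y$ drawn from $q_x$, define a block $y'$ as follows. With probability $\min(1,q_x^k(y)/q_x(y))$, put $y'=y$. Otherwise, declare a failure, keep $y'_m=y_m$, and draw $(y_1',\dots,y'_{m-1})$ in $C_k(y_1)\times\dots\times C_k(y_{m-1})$ with density proportional to $(q_x^k-q_x)^+(\cdot,y_m)$.

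For almost every $y_m$, the functions $(q_x-q_x^k)^+(\cdot,y_m)$ and $(q_x^k-q_x)^+(\cdot,y_m)$ have the same integral over each such product of cubes. It follows that $y'$ has density $q_x^k$. It has the same cubes and the same last point as $y$, and failure has probability $u_k(x)$.

*Step 3 (The whole chain).* Apply Step 2 to each block $(X_{jm+1},\dots,X_{jm+m})$, $j\ge0$, with $x=X_{jm}$ and independent auxiliary randomness. Let $\tilde X_{jm+1},\dots,\tilde X_{jm+m-1}$ be the first $m-1$ coordinates of the new block. Draw each $\tilde X_{jm}$ independently and uniformly in $C_k(X_{jm})$.

Given $X_0$, the joint density of any initial string of new blocks is a product of factors $q^k$. Each factor depends on the preceding block only through its last point. So this density depends on all other coordinates only through their cubes, which proves (a).

Let $\chi_j$ indicate failure in block $j$. Given the preceding blocks, it has mean $u_k(X_{jm})$. Hence, for $\theta>0$,

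$$\mathbb E\exp\Big(\sum_{jm<n}\big[\theta\chi_j-(e^\theta-1)u_k(X_{jm})\big]\Big)\le1 .$$

Since $\sum_{jm<n}u_k(X_{jm})\le nL_n(u_k)$, we obtain

$$\mathbb P\Big(\sum_{jm<n}\chi_j>\frac{\varepsilon n}{4m}\Big)\le\mathbb P\big(L_n(u_k)\ge\alpha\big)+\exp\Big(-n\Big[\frac{\theta\varepsilon}{4m}-(e^\theta-1)\alpha\Big]\Big).$$

Choose $\theta$ large and then $\alpha$ small, so that the last bracket exceeds $L$. By (3.4), for large $k$ both $\mathbb P(L_n(u_k)\ge\alpha)$ and $\mathbb P(L_n(G_k^c)\ge\varepsilon/4)$ are at most $e^{-Ln+o(n)}$. The number of indices counted in $\Omega_n$ is at most

$$n/m+1+m\sum_{jm<n}\chi_j+nL_n(G_k^c),$$

and (b) follows. □

**Lemma 3.6.** *Assume H2 and H3, and let $\varepsilon,L>0$. For all sufficiently large $k$, every $g$ with $J(g)\le L$ admits $g'\in\mathscr P(E)$ with $J(g')\le J(g)$ and $\|g'-\pi_kg\|_1\le2\varepsilon$.*

**Proof.** Take $k$ as in Lemma 3.5 for $\varepsilon$ and $L+1$, and put

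$$\tilde L_n=\frac1n\sum_{i<n}1_{G_k}(\tilde X_i)\,\delta_{\tilde X_i}.$$

For a finite Borel partition $\mathcal A$ of $\mathbb R^d$, write $\|\nu\|_{\mathcal A}=\sum_{A\in\mathcal A}|\nu(A)|$. Let $\alpha>0$.

By H3, the event $\{\|\pi_kL_n-\pi_kg\|_1<\alpha\}$ has probability at least $e^{-nJ(g)-o(n)}$. It depends only on the cubes $C_k(X_i)$. Given these cubes, $\tilde L_n$ has mean $\pi_kL_n$. By Chebyshev's inequality, $\|\tilde L_n-\pi_kL_n\|_{\mathcal A}\le\alpha$ with conditional probability at least $1/2$ for large $n$. On $\Omega_n$ we have $\|L_n-\tilde L_n\|_{\mathcal A}\le2\varepsilon$, and $\mathbb P(\Omega_n^c)$ is of smaller exponential order than $e^{-nJ(g)}$. Hence

$$\mathbb P\big(\|L_n-\pi_kg\|_{\mathcal A}\le2\varepsilon+2\alpha\big)\ge e^{-nJ(g)-o(n)} .$$

By the upper bound in H3, the $\tau$-closed set $\{\nu:\|\nu-\pi_kg\|_{\mathcal A}\le2\varepsilon+2\alpha\}$ meets the compact set $\{J\le J(g)\}$. These closed sets decrease as $\mathcal A$ is refined and $\alpha$ decreases. They therefore have a common point in $\{J\le J(g)\}$, and its density is the required $g'$. □

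## 4. Proof of Theorem 2.1

The function $\mathcal I_{c,w}$ is lower semicontinuous by construction. It is infinite outside $[0,\kappa+\|w\|_1]$, because $0\le Y\le\kappa a+|b|$. By [7, Theorem 1.2.3 and Corollary 1.2.5], it suffices to prove that

$$\frac1n\log\mathbb E\,e^{n\phi(\|f_n^*-w\|_1)}\to\sup_r\{\phi(r)-\mathcal I_{c,w}(r)\} \tag{4.1}$$

for every bounded Lipschitz function $\phi$. Let $\Lambda$ be its Lipschitz constant, and put

$$\Phi(g,w)=\sup_r\{\phi(r)-\Gamma_c^*(g,w;r)\}.$$

The right side of (4.1) equals $A:=\sup_{g\in\mathscr P(E)}\{\Phi(g,w)-J(g)\}$. By (3.3), $|\Phi|\le\|\phi\|_\infty$.

If finite convex functions on $\mathbb R$ satisfy $\Gamma(t)\le\Gamma'(t)+\alpha|t|$, then $\Gamma^*(r)\ge\min_{|r'-r|\le\alpha}\Gamma'^*(r')$. Together with Lemma 3.4(a), this gives

$$|\Phi(g,w)-\Phi(g',w')|\le\Lambda\big(\kappa\|g-g'\|_1+\|w-w'\|_1\big). \tag{4.2}$$

*Step 1 (Prescribed numbers of points).* Fix $k$ and write $w_k=\pi_kw=\sum_{B\in\mathcal C_k}b_B1_B$. Let $g=\sum_{B\in\mathcal C_k}a_B1_B$ with $a_B\ge0$. Place $n_B=\lfloor na_B|B|\rfloor$ independent uniform points in each $B\in\mathcal C_k$, and call their point measure $\xi_B$. Put

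$$\tilde D_n=\Big\|\frac1n\sum_BK_{h_n}*\xi_B-w_k\Big\|_1,\qquad D_B=\Big\|\frac1nK_{h_n}*\xi_B-b_B1_B\Big\|_1 .$$

After translating and rescaling by $h_n$, the variable $D_B$ has the law of $|B|\,Y_{\lambda,R}(a_B,b_B)$, where

$$\lambda=nh_n^d,\qquad R=2^{-k}/h_n,\qquad v=n|B| .$$

This sequence is $c$-admissible. By Lemma 3.3 and independence, $\sum_BD_B$ satisfies the LDP with speed $n$. Its rate function is an infimal convolution of convex functions, hence convex. Its limiting logarithmic moment generating function is

$$\sum_B|B|\,\gamma_c(a_B,b_B;t)=\Gamma_c(g,w_k;t).$$

The rate function is therefore $\Gamma_c^*(g,w_k;\cdot)$.

By Lemma 3.1, $n|\tilde D_n-\sum_BD_B|$ is at most a sum of $O(n)$ independent variables with values in $[0,2\kappa]$ and mean $\omega(R)\to0$. Each fixed exponential moment of this sum is $e^{o(n)}$. So $\tilde D_n$ and $\sum_BD_B$ are exponentially equivalent, and Varadhan's lemma yields

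$$\frac1n\log\mathbb E\,e^{n\phi(\tilde D_n)}\to\Phi(g,w_k). \tag{4.3}$$

Adding one point changes the left side by at most $\Lambda\kappa/n$. By this and (4.2), the convergence is uniform over the compact set of such $g$ with $\int g\le1$.

*Step 2 (The resampled chain).* Fix $\varepsilon>0$ and $L=2\|\phi\|_\infty+1$, and take $k$ large enough for Lemmas 3.5 and 3.6. With $\tilde L_n$ as in Section 3, now let $\tilde D_n=\|K_{h_n}*\tilde L_n-w_k\|_1$. By Lemma 3.5(a) and the uniformity in (4.3),

$$\mathbb E\big[e^{n\phi(\tilde D_n)}\mid C_k(X_i),\,i<n\big]=\exp\big(n\Phi(\pi_kL_n,w_k)+o(n)\big),$$

where $o(n)$ has a deterministic bound. The function $\nu\mapsto\Phi(\pi_k\nu,w_k)$ is a bounded continuous function of finitely many values $\nu(B)$. By H3 and Varadhan's lemma,

$$\frac1n\log\mathbb E\,e^{n\phi(\tilde D_n)}\to A_k:=\sup_{g\in\mathscr P(E)}\{\Phi(\pi_kg,w_k)-J(g)\}.$$

On $\Omega_n$, the variables $\|f_n^*-w\|_1$ and $\tilde D_n$ differ by at most $2\kappa\varepsilon+\|w-w_k\|_1$. Since $L>2\|\phi\|_\infty$, the event $\Omega_n^c$ is negligible in both exponential moments. Therefore

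$$\limsup_n\Big|\frac1n\log\mathbb E\,e^{n\phi(\|f_n^*-w\|_1)}-A_k\Big|\le\Lambda\big(2\kappa\varepsilon+\|w-w_k\|_1\big). \tag{4.4}$$

*Step 3 (Removing the partition).* For each fixed $g$, (4.2) gives $\Phi(\pi_kg,w_k)\to\Phi(g,w)$. Hence $\liminf_kA_k\ge A$.

Since $\inf J=0$, only densities with $J(g)\le L$ matter in the definition of $A_k$. For such $g$, take $g'$ from Lemma 3.6. By (4.2),

$$\Phi(\pi_kg,w_k)-J(g)\le\Phi(g',w)-J(g')+\Lambda\big(2\kappa\varepsilon+\|w-w_k\|_1\big).$$

Thus $\limsup_kA_k\le A+2\Lambda\kappa\varepsilon$. Letting $k\to\infty$ and then $\varepsilon\to0$ in (4.4) proves (4.1). □

## 5. Proof of Theorem 2.2

*Step 1 (Continuity in $\delta$).* For $g\in\mathscr P(E)$ and $\delta\in\mathbb R$, let

$$H_g(\delta)=\sup_{t\ge0}\{t\delta-\Gamma_c(g,f;t)\}.$$

This function is convex, nonnegative and nondecreasing. By Lemma 3.4(b), it vanishes for $\delta\le r_c(g,f)$ and equals $\Gamma_c^*(g,f;\delta)$ for larger $\delta$. Hence

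$$H_g(\delta)=\inf_{r\ge\delta}\Gamma_c^*(g,f;r). \tag{5.1}$$

Integrating Lemma 3.4(d) gives $\Gamma_c(g,f;t)\ge(1-\varepsilon)(1+\kappa)t-C_\varepsilon$ for $t\ge0$. So $H_g(\delta)\le C_\varepsilon$ when $\delta\le(1-\varepsilon)(1+\kappa)$. By convexity, $H_g$ is Lipschitz on $(-\infty,(1-2\varepsilon)(1+\kappa)]$ with constant $C_\varepsilon/\varepsilon$, for all $g$ and $c$. It follows that $I_c=\inf_g\{J(g)+H_g\}$ is finite and locally Lipschitz on $(0,1+\kappa)$, uniformly in $c$.

*Step 2 (The limit under (1.4)).* By (2.2) and (5.1), for $\delta'<\delta<\delta''$,

$$I_c(\delta')\le\inf_{r\ge\delta}\mathcal I_{c,f}(r)\le\inf_{r>\delta}\mathcal I_{c,f}(r)\le I_c(\delta'').$$

Theorem 2.1 and Step 1 give $\frac1n\log\mathbb P(D_n^*>\delta)\to-I_c(\delta)$. The same holds if (1.4) is only assumed along a subsequence, since the bandwidths at the other indices can be redefined.

*Step 3 (Arbitrary bandwidths).* Fix a metric on the compact space $[0,\infty]$, and let $c_j\to c$. By Step 2, we can choose $n_1<n_2<\cdots$ and bandwidths $h_{n_j}\le1/j$ such that $n_jh_{n_j}^d$ is within $1/j$ of $c_j$ and

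$$\Big|\frac1{n_j}\log\mathbb P(D_{n_j}^*>\delta)+I_{c_j}(\delta)\Big|\le\frac1j .$$

Applying Step 2 along $(n_j)$ gives $I_{c_j}(\delta)\to I_c(\delta)$. With Step 1, this proves joint continuity.

Finally, let $h_n\to0$ be arbitrary. Every subsequence has a further subsequence along which $nh_n^d$ converges in $[0,\infty]$. Along it, (2.4) follows from Step 2 and continuity. This proves (2.4). □

## 6. Proof of Theorem 2.3

Under H1, $J$ is convex and $J(f)=0$. We use two further facts from [14]. First, $J(\nu)<\infty$ implies $\nu\ll\mu$ (Section 3 there). Second, $I(\delta)>0$ for all $\delta>0$ (Theorem 2.3(a) and Corollary 3.6 there). We also need

$$e_c(a,b)\ge|a-b|,\qquad\text{with strict inequality if }c<\infty\text{ and }a,b>0. \tag{6.1}$$

This is clear for $c=0$ and $c=\infty$. For $0<c<\infty$, the variable $Z=c^{-1}\sum_{z\in\eta}K(z)$ has mean $a$, which gives the inequality. For strictness, we check that $Z$ falls on each side of $b$ with positive probability. We have $Z<b$ if $\eta$ has no point in a large ball and the independent contribution from outside the ball is small. We have $Z>b$ if $\eta$ has many points in a bounded set of positive measure on which $K$ is bounded below by a positive constant, and the independent remainder is not too negative.

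### 6.1. Proof of part (a)

Put $r_*=r_c(f,f)$. It is zero for $c=\infty$, and positive for $c<\infty$ by (6.1). Taking $g=f$ in (2.2) and using (3.3) gives $\mathcal I_{c,f}(r_*)=0$.

Now let $\Delta=|r-r_*|>0$ and $|s-r|<\Delta/3$. If $\|g-f\|_1>\Delta/(3\kappa)$, then $J(g)\ge I(\Delta/(3\kappa))>0$. Otherwise $|r_c(g,f)-r_*|\le\Delta/3$, and (3.3) gives $\Gamma_c^*(g,f;s)\ge\Delta^2/(18\kappa^2)$. Hence $\mathcal I_{c,f}(r)>0$.

### 6.2. Proof of part (b)

Let $c<\infty$. Since $I_c(\delta)$ is finite, we may assume $I(\delta)<\infty$. Put $\mathcal G=\{g:J(g)\le I(\delta)+1\}$. We first show that

$$\Delta:=\inf_{g\in\mathcal G}\big\{r_c(g,f)-\|g-f\|_1\big\}>0 . \tag{6.2}$$

The set $\mathcal G$ is weakly compact in $L^1$, and its elements vanish a.e. on $\{f=0\}$. By Dini's theorem, there is $A_0$ such that $F=\{1/A_0\le f\le A_0\}$ satisfies $\int_{F^c}g\le1/6$ for all $g\in\mathcal G$. Note that $|F|\le A_0$. By the Dunford–Pettis theorem, there is $A\ge6A_0$ such that $\int_{\{g>A\}}g\le1/6$ for all $g\in\mathcal G$. Also $\int_{F\cap\{g<1/A\}}g\le1/6$.

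So the set where both $f$ and $g$ lie in $[1/A,A]$ has $g$-mass at least $1/2$, and hence Lebesgue measure at least $1/(2A)$. By (6.1), the continuous function $e_c(a,b)-|a-b|$ is nonnegative everywhere and has a positive minimum on $[1/A,A]^2$. This proves (6.2).

Choose $\theta\in(0,1)$ with $\theta\delta+\Delta\ge\delta$. Let $g\in\mathcal G$ satisfy $\|g-f\|_1>\delta$, and put $g'=\theta g+(1-\theta)f$. Then $J(g')\le\theta J(g)$, so $g'\in\mathcal G$ and

$$r_c(g',f)\ge\theta\delta+\Delta\ge\delta .$$

Thus $H_{g'}(\delta)=0$ and $I_c(\delta)\le\theta J(g)$. Taking the infimum over $g$ gives $I_c(\delta)\le\theta I(\delta)<I(\delta)$.

Now let $K\ge0$. Comparing Theorem 2.2 with (1.6) gives $I(\delta-)\le I_\infty(\delta)\le I(\delta)$ on $(0,2)$. For $\delta<\delta'<2$, we get $I(\delta)\le I(\delta'-)\le I_\infty(\delta')$. Continuity of $I_\infty$ then yields $I=I_\infty$ on $(0,2)$. The stated equivalence follows from Theorem 2.2: if $nh_n^d\not\to\infty$, some subsequence has a finite limit $c$, and its exponent $I_c(\delta)$ is smaller than $I(\delta)$.

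### 6.3. Proof of part (c)

By Theorem 2.1, both double limits in (2.5) equal $-\mathcal I_{c,w}(0)$. For $c<\infty$, part (a) gives $\mathcal I_{c,f}(0)>0=J(f)$, so (2.5) fails at $w=f$.

For $c=\infty$, Lemma 3.4(c) shows that $\Gamma_\infty^*(g,w;s)=\infty$ when $s<\|g-w\|_1$. By (3.3), it vanishes at $s=\|g-w\|_1$. Hence

$$\mathcal I_{\infty,w}(0)=\lim_{\varepsilon\to0}\inf\{J(g):\|g-w\|_1<\varepsilon\}=J(w),$$

by lower semicontinuity of $J$. □

## 7. Proof of Theorem 2.4

*Step 1 (The chain).* Let $q=200$ and $s_j=(q+4)^j$ for $j\ge1$. Define $T:[0,1)\to[0,1)$ by permuting binary digits. For each $j$, it cyclically permutes the $q$ blocks of positions

$$(ks_j,(k+1)s_j],\qquad k=1,\dots,q,$$

and it fixes all other positions. The map $T$ preserves Lebesgue measure.

Let $E=\bigcup_{k=0}^{q-1}[2k,2k+1)$. For $k<q-1$, the chain moves from $2k+u$ to $2(k+1)+Tu$. From the last interval, it jumps to a uniform point of $[0,1)$. Its invariant density is $f=1_E/q$. For all $x,y\in E$,

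$$P^q(x,\cdot)\le q\mu=\sum_{j=q}^{2q-1}P^j(y,\cdot),$$

so H1 holds with $l=q$ and $M=N=2q-1$.

Start the chain uniformly on $[0,1)$. Then $X_{iq+k}=2k+T^kU_i$ for $0\le k<q$, where the $U_i$ are independent and uniform. Take $n=qm$, so that $h=h_n=1/m$. The function $qf_n^*$ is integer valued. Hence, for $m\ge2$,

$$D_n^*=2\int(f-f_n^*)^+=\frac2q\sum_{k=0}^{q-1}V_k ,$$

where $V_k$ is the length of the part of $[0,1)$ not covered by the intervals $[T^kU_i,T^kU_i+h]$, $i<m$.

*Step 2 (Scales preserved by $T$).* Let $s=s_j$ and $m=2^{(q+2)s}$. The map $T$ permutes the dyadic intervals of length $h$ and fixes the next three digits. Consider the event that each of these intervals contains exactly one $U_i$, lying in its first eighth. Its probability is $m!\,(8m)^{-m}\ge(8e)^{-m}$. On this event, the points $T^kU_i$ have the same property for every $k$, so $V_k\le1/8$. Therefore

$$\mathbb P(D_n^*\le1/4)\ge e^{-4m}. \tag{7.1}$$

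*Step 3 (Scales mixed by $T$).* Let $s=s_j$ and $m=2^{3s/2}$. Truncate each $T^kU_i$ to its first $2s$ digits. This changes each $V_k$ by at most $m2^{-2s}=2^{-s/2}$. Call the new lengths $V_k'$.

Condition on the first $s$ digits of all the $U_i$. The $qm$ truncated points are then independent, because different values of $k$ read different blocks of $U_i$. Each point is uniform on the grid of mesh $2^{-2s}$ inside a dyadic interval of length $2^{-s}$.

For fixed $k$, let $p_i(x)$ be the conditional probability that the $i$th interval covers $x$. Then $p_i\le2^{-s/2}$ a.e. and $\int_0^1\sum_ip_i\le mh=1$. By Jensen's inequality, the conditional mean of $V_k'$ is

$$\int_0^1\prod_i(1-p_i(x))\,dx\ge\exp\Big(-\frac1{1-2^{-s/2}}\Big)=e^{-1}-o(1).$$

Moving one point changes $q^{-1}\sum_kV_k'$ by at most $1/(qm)$. The bounded difference inequality [17] gives, for large $j$,

$$\mathbb P(D_n^*<1/2)\le\exp\Big(-2qm\big(e^{-1}-\tfrac14-o(1)\big)^2\Big)\le e^{-5m}. \tag{7.2}$$

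An LDP with speed $n$ would imply

$$\limsup_n\frac1n\log\mathbb P(D_n^*\le1/4)\le\liminf_n\frac1n\log\mathbb P(D_n^*<1/2).$$

By (7.1) the left side is at least $-4/q$, and by (7.2) the right side is at most $-5/q$. This is a contradiction. □
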